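# Operator Identifiability without Chaining: An Elementary Proof for Stable LPV State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-conditioned State Space Models (SSMs) can be identified only through their Markov parameter sequence. The main statistical result for the MaRK architecture of Omer, Wong and Zhao states that this sequence is identifiable, and that least squares recovers it with squared error $O(1/\sqrt N)$ from $N$ dependent samples. The original argument combines a mixing theorem for the outputs, Dudley's entropy integral, Talagrand's contraction principle and Rademacher bounds for mixing sequences. We give a short proof that needs none of these. It applies Markov's inequality to a truncated excess loss and takes a union bound over one finite net. The proof removes the bounded-density hypothesis and improves the squared error to $O(\log^2N/N)$ for bounded signals and $O(\log^3N/N)$ for sub-Gaussian signals. Two examples show that the output-mixing lemma and the explicit constant in the original argument are incorrect, so the new proof also repairs the result.

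## 1 Introduction

MaRK [1] conditions a frozen SSM by making its matrices depend on a context vector, which turns each layer into a Linear Parameter-Varying (LPV) system. Its main theorem [1, Proposition 4.1] says that, under Affine Quadratic Stability (AQS), the Markov operator is identifiable and can be estimated at rate $O(1/\sqrt N)$. Appendix B.2 of [1] fixes the meaning of this rate. With probability $1-\delta$, the excess risk and the squared operator error are at most $K(\delta)/\sqrt N$, where $K(\delta)$ does not depend on $N$.

Existing guarantees of this kind follow two routes. **Bounds for mixing samples** [2–6] assume that the observed data are mixing. This is the route taken in [1], but the assumption can fail for its model (§4.2). **Prediction-error bounds** work with the dynamical system directly [7–9]. Petreczky et al. [8] bound the squared Markov-parameter error of linear and bilinear systems by $O(\log N/\sqrt N)$, for data generated by a stable system with bounded i.i.d. noise. Stamouli et al. [9] reach a prediction error of order $1/N$, but require conditionally centered noise and an identifiable parameter vector. Neither is assumed in [1].

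Our proof uses the fact that the second moment of the excess squared loss is at most a multiple of its mean. This gives a rate near $1/N$, so the logarithms lost to a single net and a crude truncation do not affect the target rate $1/\sqrt N$. After truncation, the loss depends on a finite window of the exogenous signals, whose mixing is already assumed.

These devices are classical. Combining the moment bound with a finite net goes back to Barron [10], and to Modha and Masry [3] for dependent data. The comparison of separated blocks with independent ones appears in Yu [2], and memory truncation in McDonald et al. [11]. The closest argument is that of Barrera and Gobet [5], who split a mixing sample into spaced subsequences and apply uniform deviation inequalities for independent data to each. Our contribution is to arrange these ideas so that no empirical-process or concentration theorem is needed.

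**Contributions.**

(i) **Elementary Proof:** We prove both parts of [1, Proposition 4.1] from the definitions (Appendix B.1).

(ii) **Stronger Guarantee:** The same argument gives a faster rate and needs no density assumption.

(iii) **Corrections:** We give counterexamples to two auxiliary claims in [1]. They are not used in the proof.

## 2 Linear Parameter-Varying (LPV) Foundation

We use the model of [1, Appendix B.2]. Let $\mathcal C$ be a compact set of contexts, and let $\Theta\subset\mathbb R^d$ be a compact parameter set of diameter $D_\Theta$. Each $\theta\in\Theta$ specifies matrices $A_\theta(c),B_\theta(c),C_\theta(c),D_\theta(c)$. Its extended Markov sequence $\mathcal H_\theta=(H_{\theta,k})_{k\ge-1}$ is
$$
H_{\theta,-1}(c)=D_\theta(c),\qquad H_{\theta,k}(c)=C_\theta(c)A_\theta(c)^kB_\theta(c)\quad(k\ge0).
$$
The frozen-context predictors and the observations are
$$
f_{\theta,t}=\sum_{k\ge-1}H_{\theta,k}(c_t)\,u_{t-k-1},\qquad y_t=f_{\theta_\star,t}+\xi_t,\qquad\theta_\star\in\Theta .
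$$
Vectors carry the Euclidean norm and matrices the operator norm. For a sequence $G=(G_k)_{k\ge-1}$ of matrix functions, put $\|G\|_{\mathcal H}^2=\mathbb E\sum_k\|G_k(c_t)\|_F^2$. We keep the following hypotheses from [1].

- **(H1) Bounded representations.** The four matrices are bounded on $\Theta\times\mathcal C$ and Lipschitz in $\theta$, uniformly in $c$.
- **(H2) AQS.** There are $P\succ0$ and $\varepsilon>0$ with $A_\theta(c)^\top PA_\theta(c)-P\preceq-\varepsilon I$ for all $\theta,c$. Decreasing $\varepsilon$ if necessary, set $\rho=(1-\varepsilon/\lambda_{\max}(P))^{1/2}\in(0,1)$.
- **(H3) Exogenous mixing.** The process $V_t=(c_t,u_t,\xi_t)$ is stationary, and $\beta(q)\le b_0e^{-a_0q}$ with $a_0>0$. Here $\beta(q)$ is the total variation distance between the joint law of $(V_t)_{t\le0}$ and $(V_t)_{t\ge q}$ and the product of their laws.
- **(H4) Signals.** The variables $u_t,\xi_t$ are centered and sub-Gaussian, and the noise is independent of the driving signals $(c,u)$. In the *bounded case*, $\|u_t\|\le R_u$ and $\|\xi_t\|\le R_\xi$ almost surely.
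- **(H5) Persistent excitation.** There is $\kappa_{\rm pe}>0$ such that $\mathbb E\|\sum_kG_k(c_t)u_{t-k-1}\|^2\ge\kappa_{\rm pe}\|G\|_{\mathcal H}^2$ for every square-summable $G$.

Write $g_{\theta,t}=f_{\theta,t}-f_{\theta_\star,t}$. The excess loss at time $t$ is
$$
X_t(\theta)=\|y_t-f_{\theta,t}\|^2-\|y_t-f_{\theta_\star,t}\|^2=\|g_{\theta,t}\|^2-2\langle\xi_t,g_{\theta,t}\rangle. \tag{1}
$$
By (H4), the last term has mean zero. Hence, by (H5), the excess risk satisfies
$$
\mathcal E(\theta):=\mathbb EX_t(\theta)=\mathbb E\|g_{\theta,t}\|^2\ \ge\ \kappa_{\rm pe}\|\mathcal H_\theta-\mathcal H_{\theta_\star}\|_{\mathcal H}^2. \tag{2}
$$
A least-squares estimator $\hat\theta$ is any minimizer over $\Theta$ of $\widehat{\mathcal E}_N(\theta)=\frac1N\sum_{t=1}^NX_t(\theta)$. Comparing with $\theta_\star$ gives $\widehat{\mathcal E}_N(\hat\theta)\le0$.

## 3 Method

Call two realizations *structurally equivalent* if they have the same extended Markov sequence.

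**Proposition 3.1 (Operator Identifiability and Convergence).** *Assume (H1)–(H5).*

*(i) Two realizations have the same frozen-context input-output maps if and only if they are structurally equivalent. The law of the observed process $(c_t,u_t,y_t)_t$ determines $\mathcal H_{\theta_\star}(c)$ for almost every $c$ under the law of $c_t$.*

*(ii) Let $p=2$ in the bounded case and $p=3$ otherwise. For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\kappa_{\rm pe}\|\mathcal H_{\hat\theta}-\mathcal H_{\theta_\star}\|_{\mathcal H}^2\ \le\ \mathcal E(\hat\theta)\ \le\ \frac{Kd\log^p(eN/\delta)}{N}\ \le\ \frac{K(\delta)}{\sqrt N}. \tag{3}
$$
*Here $K$ depends only on the model constants, and $K(\delta)=Kd\,\sup_{n\ge1}n^{-1/2}\log^p(en/\delta)<\infty$.*

Part (i) and the outer bound in (3) are [1, Proposition 4.1].

*Proof Sketch.* Part (i) follows from impulse responses and (2). Part (ii) has three steps. **One sample:** since $\mathbb EX_t^2$ is at most a multiple of $\mathcal E$, a fixed multiple of $\mathcal E-2X_t$ has exponential moment at most one. **One subsequence:** after cutting the memory at lag $m$, samples spaced $2m$ apart are nearly independent, so Markov's inequality bounds their sum. **Whole sample:** a union bound over the $2m$ subsequences and a $\rho^m$-net gives $\mathcal E\le2\widehat{\mathcal E}_N+O(\rho^m+dm^2/N)$ on $\Theta$, for $m$ of order $\log(eN/\delta)$. The complete proof is in Appendix B.1. ∎

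## 4 Analysis

### 4.1 Dependence on the Confidence Level

For the bounded case, [1, Proposition B.1] also gives a formula for $K(\delta)$, of order $\sqrt{\log(2/\delta)}$. That formula is false in general (§4.3). Our proof does give this order, with a different constant, in the following cases.

**Proposition 4.1 (Square-Root Confidence Dependence).** *In the bounded case, suppose that $b_0=0$ or that $\delta\ge2e^{-N^{1/3}}$. Then, with probability at least $1-\delta$,*
$$
\mathcal E(\hat\theta)\le K'\sqrt{\log(2/\delta)/N},
$$
*where $K'$ depends on neither $N$ nor $\delta$.*

The proof is in Appendix B.2.

### 4.2 The Output Process Need Not Mix

Lemma B.3 of [1] asserts that the mixing coefficients $\beta_Z(q)$ of $Z_t=(c_t,u_t,\xi_t,y_t)$ decay exponentially. In the following example the future determines the past, as it does in Andrews' non-mixing autoregression [12].

Take the scalar system $A(c)=c$, $B=C=1$, $D_\theta=\theta\in[-1,1]$, with $\theta_\star=0$. Let $c_t$ be uniform on $[1/4,1/2]$ and $u_t,\xi_t$ uniform on $[-1,1]$, all independent. Every hypothesis of [1] holds. For $t\ge q\ge1$,
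$$
y_t-\xi_t-\sum_{k=0}^{t-q-1}c_t^ku_{t-k-1}=c_t^{\,t-q}F(c_t),\qquad F(z)=\sum_{j\ge0}u_{q-1-j}z^j .
$$
Thus $(Z_t)_{t\ge q}$ determines $F$ at the points $c_t$, $t\ge q$, which are almost surely dense in $[1/4,1/2]$. Since $F$ is analytic in the unit disk, these values determine all its coefficients, including $u_0$. The nonatomic variable $u_0$ is therefore a function of both the past and the future. Hence $\beta_Z(q)=1$ for every $q$.

### 4.3 The Explicit Constant Fails

The formula in [1, Proposition B.1] implies that, with probability $1-\delta$,
$$
\mathcal E(\hat\theta)\le K''\sqrt{\Gamma_\beta\log(2/\delta)/N},\qquad\Gamma_\beta=1+2\sum_{q\ge1}\beta_Z(q), \tag{4}
$$
where $K''$ depends only on the model class and on $R_u,R_\xi$. This can fail even when $Z_t$ mixes exponentially.

Take $A=B=C=0$, $D_\theta=\theta\in[-1,1]$, $\theta_\star=0$ and i.i.d. uniform contexts. Fix $N\ge30$, and let $\pi$ put mass $1/(2N)$ on each of $\pm1$ and the remaining mass on $0$. Let $s_t$ be the stationary chain that is redrawn from $\pi$ with probability $1/N$ at each step, and otherwise keeps its value. Put $u_t=s_t+w_t$, with independent $w_t$ uniform on $[-1/2,1/2]$. Let $\xi$ be an independent copy of $u$.

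These signals are bounded by $3/2$, have bounded densities, and are causal functions of i.i.d. uniform variables. The white component $w$ gives (H5) with $\kappa_{\rm pe}=1/12$. The chain has mixing coefficients
$$
(1-1/N)^q\Big(1-\sum_s\pi(s)^2\Big)\le\frac2N(1-1/N)^q .
$$
Mixing coefficients are subadditive over independent components, so $\Gamma_\beta\le9$ for every $N$.

With probability at least $(2eN)^{-2}>N^{-3}$, both chains equal $1$ at all times $1,\dots,N$. On this event $\xi_t\ge u_t/3>0$ throughout the sample, so $\hat\theta\ge1/3$ and $\mathcal E(\hat\theta)\ge1/108$. For large $N$, this contradicts (4) at $\delta=N^{-3}$. There is no conflict with (3), whose constant depends on $a_0$, here of order $1/N$.

## 5 Conclusion

The recovery guarantee for MaRK follows from geometric decay of the Markov parameters and a second-moment bound on the excess loss. Only the exogenous signals need to mix, and one net suffices for uniformity over parameters. The resulting bound also places the *unsquared* operator error within logarithmic factors of $N^{-1/2}$, the reference rate in the synthetic experiments of [1].

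## A Discussions

### A.1 Scope of Contribution

The proof below invokes no result from the references. The table shows what replaces each tool of the original argument, which is the only earlier one that we know for this theorem.

| Task | Argument in [1] | Present argument |
|---|---|---|
| Infinite memory | Pham–Tran mixing theorem | Tail of a geometric series |
| Uniformity in $\theta$ | Dudley's entropy integral | One finite net |
| Squared loss | Talagrand's contraction principle | $e^z\le1+z+z^2$ |
| Dependence | Blocking of Rademacher complexities | Definition of $\beta(q)$ |
| High probability | Uniform convergence theorem for mixing data | Markov's inequality |

### A.2 Limitations and Future Directions

Proposition 3.1 holds for every $\delta$. For dependent exogenous signals and $\delta<2e^{-N^{1/3}}$, we do not decide whether the false bound (4) has a corrected version that still grows like $\sqrt{\log(2/\delta)}$. Like [1], we prove no lower bound. The rate $1/\sqrt N$ is called optimal there, but (3) shows that the squared error decays faster.

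## B Proofs

### B.1 Proof of Operator Identifiability and Convergence (Proposition 3.1)

Let $g^{(m)}_{\theta,t}$ be the part of the series defining $g_{\theta,t}$ with $k<m$. It depends only on $c_t$ and $u_{t-m},\dots,u_t$.

**Lemma B.1 (Fading memory).** *In the bounded case, there is $R>0$ such that, almost surely, for all $\theta,\vartheta\in\Theta$ and $m\ge1$,*
$$
\|\xi_t\|,\ \|g_{\theta,t}\|,\ \|g^{(m)}_{\theta,t}\|\le R,\qquad
\|g_{\theta,t}-g^{(m)}_{\theta,t}\|\le R\rho^m,\qquad
\|g_{\theta,t}-g_{\vartheta,t}\|\le R\|\theta-\vartheta\|.
$$

*Proof.* By (H2), $A^\top PA\preceq\rho^2P$. Changing state coordinates by $P^{1/2}$ preserves the Markov parameters and gives $\|A_\theta(c)\|\le\rho$. In these coordinates, let $M\ge1$ bound the norms and Lipschitz constants in (H1). For $k\ge0$,
$$
\|H_{\theta,k}\|\le M^2\rho^k,\qquad
\|H_{\theta,k}-H_{\vartheta,k}\|\le(2M^2\rho^k+kM^3\rho^{k-1})\|\theta-\vartheta\|. \tag{5}
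$$
The second bound follows by replacing the $k+2$ factors one at a time. Summing over $k$ and adding the $D$ term proves the claim with $R=\max\{R_\xi,\ 4M^3R_u/(1-\rho)^2\}$. ∎

**Proposition B.1 (Uniform risk comparison).** *Assume (H1)–(H4) in the bounded case. For an integer $m\ge1$ and $x>0$, put*
$$
v=x+\log(2m)+d\log(1+2D_\Theta\rho^{-m}).
$$
*With probability at least $1-e^{-x}-N\beta(m)$, every $\theta\in\Theta$ satisfies*
$$
\mathcal E(\theta)\le2\widehat{\mathcal E}_N(\theta)+R^2\Big(28\rho^m+\frac{72mv}{N}\Big). \tag{6}
$$

*Proof.* Dividing $g$ and $\xi$ by $R$, we may assume $R=1$. Put $S_t(\theta)=\mathcal E(\theta)-2X_t(\theta)$. The expression (1) is $4$-Lipschitz in $g$ on the unit ball, so $S_t$ is $12$-Lipschitz in $\theta$.

Let $\Theta_m$ be a maximal $\rho^m$-separated subset of $\Theta$. Every parameter lies within $\rho^m$ of $\Theta_m$. The open balls of radius $\rho^m/2$ about its points are disjoint, so comparing volumes gives $|\Theta_m|\le(1+2D_\Theta\rho^{-m})^d$.

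**One sample.** By (1), $|X_t(\theta)|\le3\|g_{\theta,t}\|\le3$. Hence $\mathbb EX_t(\theta)^2\le9\mathcal E(\theta)$, by the identity in (2). Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb Ee^{-X_t(\theta)/18}\le1-\frac{\mathcal E(\theta)}{18}+\frac{9\mathcal E(\theta)}{18^2}\le e^{-\mathcal E(\theta)/36}.
$$
Equivalently, $\mathbb Ee^{S_t(\theta)/36}\le1$.

Define $X_t^{(m)}$ by the last expression in (1), with $g^{(m)}$ in place of $g$. Put $T_t(\theta)=\mathcal E(\theta)-2X^{(m)}_t(\theta)-8\rho^m$. This is a function of the window $(V_{t-m},\dots,V_t)$. Since $|X_t^{(m)}-X_t|\le4\rho^m$,
$$
S_t(\theta)-16\rho^m\le T_t(\theta)\le S_t(\theta),\qquad\text{and so}\qquad\mathbb Ee^{T_t(\theta)/36}\le1. \tag{7}
$$

**One subsequence.** Let $J\subset\{1,\dots,N\}$ be a residue class modulo $2m$. Each window indexed by $J$ starts $m$ steps after the preceding one ends. Making the last window independent of the earlier ones therefore changes their joint law by at most $\beta(m)$ in total variation. By induction, the joint law is within $|J|\beta(m)$ of the product of its marginals.

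Under the product law, (7) and Markov's inequality show that $\sum_{t\in J}T_t(\vartheta)>36v$ has probability at most $e^{-v}$ for each fixed $\vartheta$. Take the union over $\Theta_m$ under that law, and then return to the true law:
$$
\mathbb P\Big(\max_{\vartheta\in\Theta_m}\sum_{t\in J}T_t(\vartheta)>36v\Big)\le|\Theta_m|e^{-v}+|J|\beta(m)\le\frac{e^{-x}}{2m}+|J|\beta(m).
$$

**Whole sample.** Sum over the $2m$ residue classes. Outside an event of probability at most $e^{-x}+N\beta(m)$, we have $\sum_{t=1}^NT_t(\vartheta)\le72mv$ for all $\vartheta\in\Theta_m$. Given $\theta$, choose $\vartheta\in\Theta_m$ within $\rho^m$ of it. Then
$$
S_t(\theta)\le S_t(\vartheta)+12\rho^m\le T_t(\vartheta)+28\rho^m .
$$
Averaging over $t$ gives (6). ∎

*Proof of Proposition 3.1.*

**Identifiability.** At a frozen context $c$, an impulse $a$ at time $0$ produces the output $H_k(c)a$ at time $k+1$. So the input-output map and the extended Markov sequence determine each other. The law of the observations determines the risk $\theta\mapsto\mathbb E\|y_t-f_{\theta,t}\|^2$. By (2), its minimizers are exactly the parameters with $\mathcal H_\theta=\mathcal H_{\theta_\star}$ almost everywhere. This proves (i).

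**Bounded signals.** The first inequality in (3) is (2), and the last is the definition of $K(\delta)$. For the middle one, put $\Lambda=\log(eN/\delta)$ and $x=\log(3/\delta)$. Let $m$ be the least positive integer with $\rho^m\le1/N$ and $Nb_0e^{-a_0m}\le\delta/3$. Then $m=O(\Lambda)$ and $v=O(d\Lambda)$. By (6), with probability at least $1-2\delta/3$,
$$
\mathcal E(\theta)\le2\widehat{\mathcal E}_N(\theta)+K_0R^2d\Lambda^2/N\qquad\text{for all }\theta\in\Theta, \tag{8}
$$
where $K_0$ depends only on $\rho,a_0,b_0,D_\Theta$. Since $\widehat{\mathcal E}_N(\hat\theta)\le0$, this proves (3) with $p=2$.

**Sub-Gaussian signals.** For $L\ge1$ and $z\in\{u_t,\xi_t\}$, put $\bar z=z\mathbf 1_{\|z\|\le L}-\mathbb E[z\mathbf 1_{\|z\|\le L}]$. The clipped signals satisfy (H3) and the bounded case of (H4), so (8) holds for them with $R=O(L)$. A bar will denote a quantity computed from these signals.

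Sub-Gaussian tails give $\|z-\bar z\|_{L^2}=O(e^{-a_1L^2})$ for some $a_1>0$. By (5) and Minkowski's inequality, $\sup_\theta\|g_{\theta,t}-\bar g_{\theta,t}\|$ has $L^2$ norm $O(e^{-a_1L^2})$. For the same reason, $\sup_\theta\|g_{\theta,t}\|$ and $\sup_\theta\|\bar g_{\theta,t}\|$ have $L^2$ norm $O(1)$. From (1),
$$
|X_t-\bar X_t|\le\|g-\bar g\|\big(\|g\|+\|\bar g\|+2\|\xi_t\|\big)+2\|\bar g\|\,\|\xi_t-\bar\xi_t\|.
$$
By Cauchy–Schwarz, $\eta_t=\sup_\theta|X_t(\theta)-\bar X_t(\theta)|$ therefore has mean $O(e^{-a_1L^2})$.

Choose $L^2=O(\Lambda)$ so that $\mathbb E\eta_t\le\delta/(3N)$. By Markov's inequality, $\frac1N\sum_{t=1}^N\eta_t\le1/N$ with probability at least $1-\delta/3$. On this event, the clipped empirical excess risk of $\hat\theta$ is at most $1/N$. The clipped and unclipped population excess risks also differ by at most $1/N$, uniformly in $\theta$. Applying (8) to the clipped signals, we obtain, with probability at least $1-\delta$,
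$$
\mathcal E(\hat\theta)\le3/N+K_0R^2d\Lambda^2/N=O(d\Lambda^3/N).
$$
This is (3) with $p=3$. ∎

### B.2 Proof of Square-Root Confidence Dependence (Proposition 4.1)

Put $x=\log(2/\delta)\ge\log2$ and $r=\sqrt{x/N}$.

If $x\le N^{1/3}$, then $x^2/N\le r$. Also $\log^2(eN)/N=O(r)$, so (3) gives $\mathcal E(\hat\theta)=O(r)$.

Now suppose $b_0=0$. If $r\ge1$, use $\mathcal E(\hat\theta)\le R^2$. Otherwise apply (6) with $m=\lceil\log r/\log\rho\rceil$. With probability at least $1-\delta/2$, this gives $\mathcal E(\hat\theta)=O(r+m^2r^2)$. That is $O(r)$, because $m=O(\log(e/r))$ and $r\log^2(e/r)$ is bounded on $(0,1)$. ∎
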